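# Optimal rates for parabolic stochastic PDEs with spatially rough volatility

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stochastic heat equation with known viscosity and noise covariance is observed with time step $\Delta_n$ at finitely many fixed sites. Chong's central limit theorem for the integrated volatility at a site assumes two spatial derivatives of the volatility. We show that for volatility that is merely Lipschitz in space, no estimator satisfies such a theorem. If the volatility is $\beta$-Hölder in space, $0<\beta<1$, and Hölder of some order above $\beta/2$ in time, the minimax rate from one site is
$$\Big(\frac{\Delta_n}{\log(1/\Delta_n)}\Big)^{\beta/2}\ \text{ for space-time white noise},\qquad \Big(\frac{\Delta_n}{\log\log(1/\Delta_n)}\Big)^{\beta/2}\ \text{ for Riesz noise}.$$
Power variations miss these rates, and an explicit extrapolation of power variations attains them. The rates are the same for several sites if the noise index $\alpha$ satisfies $\alpha+\beta\ge1$. In the remaining case we determine the rate up to a factor $\Delta_n^{o(1)}$.

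## 1. Introduction

A sensor in a diffusive medium records the noise acting on a whole neighborhood of its position. Consider the equation
$$\partial_tY(t,x)=\frac\kappa2\Delta Y(t,x)-\lambda Y(t,x)+\sigma(t,x)\dot W(t,x),\tag{1.1}$$
where $\dot W$ is a Gaussian noise and $\sigma$ is a predictable random field, the volatility. An increment of $Y(\cdot,x_1)$ over a time $\Delta_n$ averages $\sigma$ over a region of diameter about $\sqrt{\Delta_n}$. The statistical error in an average of $1/\Delta_n$ increments is also of order $\sqrt{\Delta_n}$. Spatial averaging therefore limits the accuracy of inference on $\sigma(\cdot,x_1)$ unless $\sigma$ is smooth in space. We ask how much of this averaging can be undone.

### 1.1. Objective and related literature

The quantity to be estimated is
$$I(\sigma)=\int_0^T|\sigma(t,x_1)|^p\,dt,\qquad p\ge2 .$$
For deterministic volatility that is constant in space, central limit theorems for power variations were proved in [3, 6]. Chong [4] obtained them for random fields $\sigma$ that are twice differentiable in space. In Remark D.2 of [4], he doubts that the spatial error term in his proof remains negligible for Lipschitz $\sigma$. His later paper [5] covers certain rough volatilities that are functions of the solution, through cancellations specific to that structure.

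The nonparametric methods of [1, 2] use observations with high spatial resolution. Lower bounds are available for constant parameters under space-time sampling [8] and for coefficients of the differential operator under noisy observations [11]. We know of no lower bound that accounts for spatial roughness of $\sigma$ at fixed sites, and of no estimator that improves on the order of the spatial bias of power variations.

### 1.2. Results and methodology

Theorems 2.1 and 2.2 give the upper and lower bounds stated in the abstract. They show that one sensor resolves the volatility below the diffusion length $\sqrt{\Delta_n}$. The gain in resolution is a factor $\sqrt{\log(1/\Delta_n)}$ under white noise and only $\sqrt{\log\log(1/\Delta_n)}$ under Riesz noise. Theorem 2.4 locates the boundary of the central limit theorem. With the same temporal Hölder condition as in [4], one spatial derivative at the site is enough. Lipschitz continuity is not enough, whatever the estimator.

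The leading bias of a power variation with step $r\Delta_n$ is a holomorphic function of $w=r^\theta$ in the right half-plane. Here $\theta=\frac12$ for white noise and $\theta=1$ for Riesz noise. The data give noisy values of this function at $w=j^\theta$, $j\in\mathbb N$, and we need its value at $0$. The noise permits the use of $J\asymp\log(1/\Delta_n)$ nodes. The accuracy of extrapolation is then governed by $\sum_{j\le J}j^{-\theta}$, which is of order $\sqrt J$ or $\log J$. For the lower bound, we invert the map from volatility profiles to bias functions and construct profiles that are invisible at the first $J$ lags.

The use of Blaschke products is borrowed from the optimal recovery of analytic functions [10] and from the classical proof of Müntz's theorem [12, Chapter 15]. Taking the order of extrapolation proportional to the logarithm of the noise level is familiar from [7]. A logarithmic gain for integrated volatility, with a different cause, occurs for semimartingales with jumps [9].

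We write $\|\cdot\|_q$ for the norm of $L^q(\mathbb P)$. The notation $A\lesssim B$ means $A\le CB$, with $C$ independent of $n$, of the step size and of $J$. We write $A\asymp B$ if also $B\lesssim A$.

## 2. Model and main results

We use the setting of [4]. Let $\kappa,\lambda>0$. Let $\dot W$ be an $(\mathcal F_t)$-Gaussian noise on $\mathbb R\times\mathbb R^d$, white in time, with one of the following spatial covariances $F$.

- *White noise:* $d=1$ and $F=\delta_0$. We put $\alpha=1$ and $\theta=\frac12$.
- *Riesz noise:* $F(x)=c_\alpha|x|^{-\alpha}$, with $c_\alpha>0$ and $0<\alpha<d\wedge2$. We put $\theta=1$.

With $G_t(y)=(2\pi\kappa t)^{-d/2}e^{-|y|^2/(2\kappa t)}\mathbf 1_{t>0}$, the mild solution of (1.1) is
$$Y(t,x)=\int_{-\infty}^t\int_{\mathbb R^d}e^{-\lambda(t-s)}G_{t-s}(x-y)\sigma(s,y)\,W(ds,dy).$$
We observe $Y(i\Delta_n,x_k)$ for $0\le i\le[T/\Delta_n]$ at distinct sites $x_1,\dots,x_N$, where $\Delta_n\to0$. The numbers $T$, $N$ and $p\ge2$ are fixed, and $\kappa$ and $F$ are known.

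**Assumption A.** The field $\sigma$ is predictable and, for all $s,t,x,y$,
$$\|\sigma(t,x)\|_{2p}\le M,\qquad\|\sigma(t,x)-\sigma(s,y)\|_{2p}\le M\big(|t-s|^\gamma+|x-y|^\beta\big).$$

Let $\mathcal V=\mathcal V(\beta,\gamma,M)$ be the class of these fields. They may depend on $W$. For the lower bounds we use the class $\mathcal D(\beta,M)$ of deterministic, time-independent functions $\sigma:\mathbb R^d\to[\frac12,\frac32]$ with Hölder seminorm $[\sigma]_\beta\le M$.

### 2.1. Minimax rates

Let $\tau(\delta)^2$ be the limit, as $\lambda\downarrow0$, of the variance of $Y(\delta,x_1)-Y(0,x_1)$ when $\sigma\equiv1$. It is an explicit constant times $\delta^{1-\alpha/2}$ [4, Lemma B.1]. With $\mu_p$ the $p$th absolute moment of $N(0,1)$, the power variation with step $\delta$ is
$$V(\delta)=\frac{\delta}{\mu_p}\sum_{i=1}^{[T/\delta]}\Big|\frac{Y(i\delta,x_1)-Y((i-1)\delta,x_1)}{\tau(\delta)}\Big|^p .$$
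For $J\in\mathbb N$, put
$$w_j=j^\theta,\qquad S=\sum_{j=1}^J\frac1{w_j},\qquad L=S^{1/\theta},\qquad \tilde a_j=\frac1{(1+Sw_j)^{d+4}}\prod_{k\le J,\ k\ne j}\frac{w_k+w_j}{w_k-w_j}.$$
We shall see that $\sum_{k\le J}\tilde a_k>0$ for large $J$. Our estimator is
$$\widehat V_n=\sum_{j=1}^Ja_jV(j\Delta_n),\qquad a_j=\frac{\tilde a_j}{\sum_{k\le J}\tilde a_k}.$$
It uses only the site $x_1$ and does not involve $\lambda$. Finally, define
$$r_n=\Big(\frac{\Delta_n}{\ell_n}\Big)^{\beta/2},\qquad \ell_n=\begin{cases}\log(1/\Delta_n)&\text{for white noise},\\ \log\log(1/\Delta_n)&\text{for Riesz noise}.\end{cases}$$
If $J\asymp\log(1/\Delta_n)$, then $L\asymp\ell_n$.

**Theorem 2.1 (Upper bound).** *Let $0<\beta<1$, $\beta/2<\gamma\le1$ and $M>0$.*

1. *We have $\sup_{\sigma\in\mathcal V}\mathbb E|V(\Delta_n)-I(\sigma)|\asymp\Delta_n^{\beta/2}$.*
2. *If $J=[\epsilon\log(1/\Delta_n)]$, where $\epsilon>0$ is small enough in terms of $\alpha,\beta,\gamma$, then $\sup_{\sigma\in\mathcal V}\mathbb E|\widehat V_n-I(\sigma)|\lesssim r_n$.*

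Below, $\widehat I_n$ denotes an arbitrary measurable function of the observations at all $N$ sites. It may depend on $\lambda$.

**Theorem 2.2 (Lower bound).** *Let $0<\beta<1$ and $M>0$.*

1. *Suppose that $N=1$ or $\alpha+\beta\ge1$. There is $c>0$ such that*
$$\liminf_{n\to\infty}\ \inf_{\widehat I_n}\ \sup_{\sigma\in\mathcal D(\beta,M)}\mathbb P_\sigma\big(|\widehat I_n-I(\sigma)|>cr_n\big)\ge\tfrac12.\tag{2.1}$$
*Moreover, for every sequence $(\widehat I_n)$ there is a single $\sigma\in\mathcal D(\beta,M)$ with $\limsup_n\mathbb P_\sigma(|\widehat I_n-I(\sigma)|>cr_n)\ge\frac13$.*
2. *For all $N$ and $\alpha$ and every $\epsilon>0$, (2.1) holds with $\Delta_n^{\beta/2+\epsilon}$ in place of $cr_n$.*

A constant multiple of $\mathcal D(\beta,M)$ lies in $\mathcal V$, and $Y$ is linear in $\sigma$. This gives the following result.

**Corollary 2.3.** *Let $0<\beta<1$ and $\beta/2<\gamma\le1$. The minimax risk $\inf_{\widehat I_n}\sup_{\mathcal V}\mathbb E|\widehat I_n-I(\sigma)|$ is $\Delta_n^{\beta/2+o(1)}$. If $N=1$ or $\alpha+\beta\ge1$, and in particular for white noise, it is of exact order $r_n$.*

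When $N\ge2$ and $\alpha+\beta<1$, our bound on the information in the cross-covariances between sites does not tend to zero. We leave the factor $\Delta_n^{o(1)}$ open in that case.

### 2.2. The boundary of the central limit theorem

**Theorem 2.4.** *Let $N$ and $\alpha$ be arbitrary.*

1. *For every $a>0$ there is $M<\infty$ such that, for every sequence $(\widehat I_n)$, some $\sigma\in\mathcal D(1,M)$ satisfies*
$$\limsup_{n\to\infty}\mathbb P_\sigma\big(|\widehat I_n-I(\sigma)|>a\sqrt{\Delta_n}\big)\ge\tfrac13 .$$
2. *Let $p=2$ or $p\ge4$. Let Assumption A hold with $\beta=1$ and $\gamma\in(\frac12,1]$, and let $\sup_t\|\sigma(t,x_1)\|_{q}<\infty$ for some $q>2p$. Suppose that for a predictable $\mathbb R^d$-valued process $\Xi$,*
$$\sup_t\|\sigma(t,x_1+y)-\sigma(t,x_1)-\Xi(t)\cdot y\|_{2p}=o(|y|),\qquad y\to0.\tag{2.2}$$
*Then $\Delta_n^{-1/2}(V(\Delta_n)-I(\sigma))$ converges stably in law to a centered mixed normal variable. Its conditional variance is $R_p\mu_p^{-2}\int_0^T|\sigma(t,x_1)|^{2p}dt$, where $R_p$ is the constant of [4, Corollary 2.10].*

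**Remark 2.5.** By part (1), no estimator satisfies $\Delta_n^{-1/2}(\widehat I_n-I(\sigma))\to N(0,v(\sigma))$ in law for all Lipschitz $\sigma:\mathbb R^d\to[\frac12,\frac32]$ with $\sup_\sigma v(\sigma)<\infty$. Thus the limit theorem of [4] cannot be extended to Lipschitz volatility, even if one changes the estimator and accepts a larger constant in the variance.

## 3. Overview of proofs

This section reduces the theorems to six lemmas, which are proved in the appendices. We take $x_1=0$ and rescale space so that $\kappa=2$. This changes $F$ and the Hölder seminorms only by constant factors. We often write $\Delta$ for $\Delta_n$. Set
$$\langle f,g\rangle=\iint f(y)\overline{g(y')}F(y-y')\,dy\,dy'=c\int\hat f(\xi)\overline{\hat g(\xi)}|\xi|^{\alpha-d}d\xi,\qquad \|f\|_F^2=\langle f,f\rangle,$$
and
$$g^\lambda_\delta(u,y)=\frac{e^{-\lambda u}G_u(y)-e^{-\lambda(u-\delta)}G_{u-\delta}(y)}{\tau(\delta)} .$$
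The spatial averaging in an increment is described by
$$\Psi_\varphi(\delta)=\int_0^\infty\langle\varphi\, g^0_\delta(u,\cdot),g^0_\delta(u,\cdot)\rangle\,du=\int\varphi(y)K_\delta(y)\,dy .$$
The kernel $K_\delta$ defined by this identity is radial, has integral one, and satisfies $K_\delta(y)=\delta^{-d/2}K_1(y/\sqrt\delta)$. By (B.1) below and the Cauchy–Schwarz inequality, $\int(1+|y|^2)|K_1(y)|\,dy<\infty$. Fix a unit vector $\mathbf e$ and put
$$k(r)=\Psi_{\cos(\mathbf e\cdot y)}(r)=\int\cos(\sqrt r\,\mathbf e\cdot y)K_1(y)\,dy .$$

### 3.1. Overview of the proof of Theorem 2.1

*Step 1: The spatial bias.* Write $\bar\sigma(t)=\sigma(t,0)$, $\rho(t,y)=\sigma(t,y)-\bar\sigma(t)$ and $h(x)=p|x|^{p-1}\operatorname{sgn}x$.

**Lemma 3.1.** *Under the hypotheses of Theorem 2.1, there is $\eta=\eta(\alpha,\beta,\gamma)>0$ such that, uniformly over $\mathcal V$ and small $\delta$,*
$$\mathbb E\Big|V(\delta)-I(\sigma)-\int_0^Th(\bar\sigma(t))\Psi_{\rho(t,\cdot)}(\delta)\,dt\Big|\lesssim\delta^{\beta/2+\eta}.$$

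*Step 2: Extrapolation.* In the next two lemmas, $0<\beta<1$.

**Lemma 3.2.** *If $|\varphi(y)|\le|y|^\beta$, then $w\mapsto\Psi_\varphi(w^{1/\theta})$ extends holomorphically to $\operatorname{Re}w>0$. Uniformly in $\varphi$, its modulus is $\lesssim|w|^{\beta/(2\theta)}(|w|/\operatorname{Re}w)^{d+3}$.*

**Lemma 3.3.** *For large $J$, we have $\sum_j\tilde a_j\asymp1$, $\sum_j|a_j|\lesssim e^{3J}$ and*
$$\int|y|^\beta\Big|\sum_{j=1}^Ja_jK_j(y)\Big|\,dy\lesssim L^{-\beta/2}.$$

Since $\sum_ja_j=1$ and $\mathbb E|h(\bar\sigma(t))\rho(t,y)|\lesssim|y|^\beta$, Lemmas 3.1 and 3.3 give
$$\mathbb E|\widehat V_n-I(\sigma)|\lesssim(\Delta/L)^{\beta/2}+e^{3J}(J\Delta)^{\beta/2+\eta}.$$
This proves part (2) for $\epsilon\le\eta/4$.

The upper bound in part (1) follows from Lemma 3.1. For the lower bound, choose $v>0$ with $k(v)\ne1$, which is possible by Lemma 3.4 below. Take
$$\sigma(y)=c\big[1+\Delta^{\beta/2}\big(\cos(\sqrt{v/\Delta}\,\mathbf e\cdot y)-1\big)\big].$$
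This field lies in $\mathcal V$ for a small constant $c>0$, and its bias term in Lemma 3.1 is $pTc^p(k(v)-1)\Delta^{\beta/2}$.

### 3.2. Overview of the proofs of Theorems 2.2 and 2.4

*Step 1: The Mellin transform of $k$.* Let $c_0=(2-\alpha)/4$ and $\mathbb S=\{-\frac34\le\operatorname{Re}z\le c_0\}$.

**Lemma 3.4.** *We have $k(r)=O(r^{\alpha/2-1})$ as $r\to\infty$. The function*
$$\mathcal K(z)=z\int_0^\infty k(r)r^{z-1}dr,\qquad 0<\operatorname{Re}z<1-\tfrac\alpha2,$$
*extends holomorphically to a neighborhood of $\mathbb S$, with $\mathcal K(0)=1$. For some $C$ and all large $z\in\mathbb S$,*
$$|\mathcal K(z)|\gtrsim|z|^{-C}e^{-\pi|\operatorname{Im}z|/(2\theta)}.\tag{3.1}$$

*Step 2: Invisible profiles.* For a finite signed measure $\nu$ on $(0,\infty)$, put
$$\varphi(y)=\int\cos\big(\sqrt{v/\Delta}\,\mathbf e\cdot y\big)\,\nu(dv),\qquad\psi(r)=\Psi_\varphi(r\Delta)=\int k(rv)\,\nu(dv).\tag{3.2}$$

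**Lemma 3.5.** *For every $J\ge1$ there is a signed measure $\nu$ of total mass one such that*
$$\int\big(1+\sqrt{v/L}\big)|\nu|(dv)\lesssim1,\qquad\psi(1)=\dots=\psi(J)=0,\qquad|\psi(r)|\lesssim e^{-Sr^\theta}.$$

Since $S\ge1$ and $SJ^\theta\ge J$, this measure satisfies $\sum_{j\ge1}j|\psi(j)|\lesssim e^{-J/2}$.

*Step 3: Distance between the experiments.* Let $\sigma_0$ be continuous on $\mathbb R^d$ and constant on a ball $\{|y|\le2\varepsilon\}$ that contains none of $x_2,\dots,x_N$. Let $\chi:\mathbb R^d\to[0,1]$ be smooth, equal to $1$ for $|y|\le\varepsilon/2$ and to $0$ for $|y|\ge\varepsilon$. Consider
$$\sigma_\pm=\sigma_0\pm A_n\chi\varphi,\qquad 0<A_n\to0,$$
and let $P^n_\pm$ be the corresponding laws of the observations. Put $D_n=\Delta^{(\alpha-1)/2}$ if $\alpha<1$, and $D_n=\sqrt{\log(1/\Delta)}$ otherwise.

**Lemma 3.6.** *There are $\varepsilon_0\in(0,\frac14]$ and $C<\infty$, depending only on the model and the sites, with the following property. Suppose that $|\sigma_0-1|\le\varepsilon_0$, and that $\nu=\nu_n$ has bounded total variation and satisfies $|\psi(r)|\lesssim(1+r)^{-3}$. Then, for large $n$,*
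$$d_{TV}(P^n_+,P^n_-)\le CA_n\Delta^{-1/2}\sum_{j\ge1}j|\psi(j)|+O\big(A_n+\mathbf 1_{N\ge2}A_nD_n\big).$$

*Step 4: Conclusion.* Take $\nu$ from Lemma 3.5. Then $\varphi(0)=1$, $|\varphi|\lesssim1$ and $|\nabla\varphi|\lesssim\sqrt{L/\Delta}$. Hence there are $c_1,C_1>0$, independent of $\sigma_0$, $\chi$ and $J$, such that for $0<\beta\le1$ and large $n$,
$$[A_n\chi\varphi]_\beta\le C_1A_n(L/\Delta)^{\beta/2},\qquad I(\sigma_+)-I(\sigma_-)>2c_1A_n.\tag{3.3}$$
We make one of two choices.

* For Theorem 2.2(1), let $J=\lceil\log(1/\Delta)\rceil$ and $A_n=MC_1^{-1}(\Delta/L)^{\beta/2}\asymp r_n$. Then $d_{TV}(P_+^n,P_-^n)\to0$, because $A_nD_n\to0$ when $\alpha+\beta\ge1$.
* For Theorem 2.4(1), let $\beta=1$ and $A_n=a\sqrt\Delta/c_1$, so that $A_nD_n\to0$. Fix $J=J(a)$ so large that $\limsup_n d_{TV}(P_+^n,P_-^n)\le\frac14$, and put $M=C_1a\sqrt L/c_1$.

In both cases $[A_n\chi\varphi]_\beta\le M$. By (3.3), the two events $\{|\widehat I_n-I(\sigma_\pm)|\le c_1A_n\}$ are disjoint. With $\sigma_0\equiv1$, this proves (2.1).

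To obtain a single $\sigma$, we use Baire's theorem in
$$\mathcal D_0=\{\sigma\in\mathcal D(\beta,M):|\sigma-1|\le\varepsilon_0\},$$
which is complete for the uniform metric. Suppose that $\limsup_n\mathbb P_\sigma(|\widehat I_n-I(\sigma)|>c_1A_n)<\frac13$ for every $\sigma\in\mathcal D_0$. Then $\mathcal D_0$ is the union of the sets
$$\mathcal E_m=\big\{\sigma\in\mathcal D_0:\ \mathbb P_\sigma(|\widehat I_n-I(\sigma)|>c_1A_n)\le\tfrac13\text{ for all }n\ge m\big\}.$$
These sets are closed. Indeed, $I$ is continuous, and the observations are Gaussian with a covariance matrix that is continuous in $\sigma$ and nondegenerate by (D.1). So some $\mathcal E_m$ has an interior point $\sigma$.

The map $\pi_\varepsilon(y)=(1-2\varepsilon/|y|)_+\,y$ is $1$-Lipschitz and moves points by at most $2\varepsilon$. For small $\varepsilon$, the function
$$\sigma_0=1+(1-\varepsilon)(\sigma\circ\pi_\varepsilon-1)$$
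is therefore an interior point of $\mathcal E_m$ as well. It is constant on $\{|y|\le2\varepsilon\}$, and it satisfies $[\sigma_0]_\beta\le(1-\varepsilon)M$ and $|\sigma_0-1|\le(1-\varepsilon)\varepsilon_0$.

The functions $\sigma_\pm$ belong to $\mathcal D_0$ for large $n$. The Hölder bound is clear for two points in $\{|y|\le2\varepsilon\}$ and for two points in $\{|y|\ge\varepsilon\}$. Any other two points are at least $\varepsilon$ apart, and their Hölder quotient is at most $(1-\varepsilon)M+O(A_n)$.

Thus $\sigma_\pm\in\mathcal E_m$ for large $n$, which forces $d_{TV}(P_+^n,P_-^n)\ge\frac13$. This contradiction proves Theorems 2.2(1) and 2.4(1). Theorem 2.4(2) is proved in Appendix C and Theorem 2.2(2) in Appendix D.

## Appendix A. Auxiliary results

**Lemma A.1.** *Let*
$$B(x)=\prod_{j=1}^J\frac{Sw_j-x}{Sw_j+x}.$$
*Then $|B|\le e^2$ on $\operatorname{Re}x\ge-\frac12$, and $|1/B|\le e^2$ on $\operatorname{Re}x\le\frac12$. Moreover $B(0)=1$, $B'(0)=-2$, and $B(x)\to e^{-2x}$ as $J\to\infty$.*

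*Proof.* We have $Sw_j\ge S\ge1$ and $\sum_j1/(Sw_j)=1$. On $\operatorname{Re}x\ge-\frac12$, the $j$th factor has modulus at most
$$\frac{Sw_j+1/2}{Sw_j-1/2}\le1+\frac2{Sw_j}.$$
This gives the first bound, and the second follows from $1/B(x)=B(-x)$. For $|x|\le S/2$ we have $\log B(x)=-2x+O(|x|^3/S^2)$, and $S\to\infty$ as $J\to\infty$. ∎

For $g\in L^1(\mathbb R)$, put $\check g(t)=\frac1{2\pi}\int e^{i\omega t}g(\omega)\,d\omega$. Let $\mathsf T(g)$ be the matrix with entries $\check g((i-j)\Delta)$, $0\le i,j\le[T/\Delta]$. With $f_0(\omega)=(1+|\omega|)^{\alpha/2-2}$, define the seminorm
$$\|g\|_*=\big\|\mathsf T(f_0)^{-1/2}\mathsf T(g)\mathsf T(f_0)^{-1/2}\big\|_{HS}.$$

**Lemma A.2.** *Consider two centered stationary $\mathbb R^N$-valued Gaussian processes with spectral density matrices $f^\pm\ge cf_0\,\mathrm{Id}$. The total variation distance between the laws of their samples is $\lesssim\sum_{k,l}\|f^+_{kl}-f^-_{kl}\|_*$. Furthermore,*
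$$\|g\|_*^2\lesssim\int_{|\omega|\le1/\Delta}\Big|\frac g{f_0}\Big|^2d\omega+\frac1\Delta\sup_{|\omega|>1/\Delta}\Big|\frac g{f_0}\Big|^2,\tag{A.1}$$
$$\|g\|_*\lesssim\Delta^{\alpha/2-3/2}\sum_{j\in\mathbb Z}|\check g(j\Delta)|.\tag{A.2}$$

*Proof.* Let $\Sigma_\pm$ be the covariance matrices of the samples. The sum of the two Kullback–Leibler divergences is $\frac12\|\Sigma_-^{-1/2}(\Sigma_+-\Sigma_-)\Sigma_+^{-1/2}\|_{HS}^2$. Since $\Sigma_\pm\ge c\,\mathsf T(f_0)\otimes\mathrm{Id}$, Pinsker's inequality gives the first claim.

Let $(e_i)$ be an orthonormal basis, in $L^2(f_0\,d\omega)$, of the span of the functions $e^{i\omega j\Delta}$, $0\le j\le[T/\Delta]$. By Bessel's inequality,
$$\|g\|_*^2=\sum_{i,j}\Big|\int e_i\bar e_jg\,d\omega\Big|^2\le\int|g/f_0|^2\,\Lambda\,d\omega,\qquad\Lambda=f_0\sum_i|e_i|^2 .$$
We have $\int\Lambda=[T/\Delta]+1$, so (A.1) follows once we show $\Lambda\lesssim1$. Choose a Schwartz function $\phi$ whose Fourier transform is $1$ on $[0,T]$. Every unit vector $e$ in the span satisfies $e=e*\phi$. Hence
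$$|e(\omega)|^2\le\int\frac{|\phi(\omega-\omega')|^2}{f_0(\omega')}\,d\omega'\lesssim\frac1{f_0(\omega)}.$$
The supremum of the left side over such $e$ is $\sum_i|e_i(\omega)|^2$, so $\Lambda\lesssim1$.

Restricting the integral to $|\omega|\le\pi/\Delta$ shows that $\mathsf T(f_0)\gtrsim\Delta^{1-\alpha/2}\mathrm{Id}$. The operator norm of $\mathsf T(g)$ is at most $\sum_j|\check g(j\Delta)|$, and the dimension is $O(1/\Delta)$. This gives (A.2). ∎

## Appendix B. Heat kernel estimates

For $b\ge0$, we have $|y|^bG_u\lesssim u^{b/2}G_{2u}$. Also $|\partial_u(e^{-\lambda u}G_u)|\lesssim u^{-1}G_{2u}$ uniformly in $\lambda\ge0$, and $\|G_u\|_F^2=cu^{-\alpha/2}$. Therefore
$$\big\||y|^b|g^\lambda_\delta(u\delta,\cdot)|\big\|_F^2\lesssim\delta^{b-1}\begin{cases}u^{-\alpha/2}+|u-1|^{-\alpha/2},&0<u\le2,\\u^{b-2-\alpha/2},&u>2.\end{cases}\tag{B.1}$$

For $\operatorname{Re}\zeta>0$, let $R_\zeta=\int_0^\infty e^{-\zeta t}G_t\,dt$. Its Fourier transform is $(\zeta+|\xi|^2)^{-1}$. Rotate the path of integration to $\arg t=\mp\pi/4$ when $\pm\operatorname{Im}\zeta\ge0$. On this ray, $\operatorname{Re}(\zeta t)\ge|\zeta||t|/\sqrt2$ and $|G_t|=2^{d/4}G_{\sqrt2|t|}$. This extends $R_\zeta$ to $\operatorname{Re}\zeta\ge0$, $\zeta\neq0$, and gives, for every $b\ge0$,
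$$|y|^b|R_\zeta|\lesssim|\zeta|^{-b/2}R_{|\zeta|/8},\qquad|\partial_\zeta R_\zeta|\lesssim|\zeta|^{-1}R_{|\zeta|/8}.\tag{B.2}$$
For real $a>0$, we have $\int R_a=1/a$ and $\|R_a\|_F^2=ca^{\alpha/2-2}$.

Let $\varphi$ be bounded and real. Apply Plancherel's theorem in time for $\lambda>0$, and then let $\lambda\downarrow0$, using (B.1) and (B.2) for domination. We obtain
$$\tau(t)^2\Psi_\varphi(t)=\frac1\pi\int_{\mathbb R}(1-\cos\omega t)\,q_\varphi(\omega)\,d\omega,\qquad q_\varphi(\omega)=\operatorname{Re}\langle\varphi R_{i\omega},R_{i\omega}\rangle.\tag{B.3}$$
For white noise, $|R_{i\omega}(y)|^2=e^{-\sqrt{2|\omega|}|y|}/(4|\omega|)$, so that
$$\Psi_\varphi(w^2)=\frac cw\int_0^\infty\frac{1-\cos\omega}{\omega}\int_{\mathbb R}\varphi(y)e^{-\sqrt{2\omega}|y|/w}\,dy\,d\omega.\tag{B.4}$$
By monotone convergence, (B.4) also holds when $|\varphi|\le|y|^\beta$.

*Proof of Lemma 3.2.* Put $\mathsf c=\operatorname{Re}w/|w|$. For white noise, the right side of (B.4) is holomorphic in $w$. Its modulus is
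$$\lesssim|w|^\beta\mathsf c^{-1-\beta}\int_0^\infty(1-\cos\omega)\,\omega^{-(3+\beta)/2}d\omega ,$$
which proves the claim.

For Riesz noise, put $E_w(u,y)=G_{wu}(y)-G_{w(u-1)}(y)\mathbf 1_{u>1}$. For $w>0$,
$$\Psi_\varphi(w)=cw^{\alpha/2}\int_0^\infty\!\!\iint\varphi(y)E_w(u,y)E_w(u,y')F(y-y')\,dy\,dy'\,du .$$
The integrand is holomorphic in $\operatorname{Re}w>0$, and
$$|G_{wu}|=\mathsf c^{-d/2}G_{|w|u/\mathsf c},\qquad|\partial_uG_{wu}|\lesssim\mathsf c^{-d/2-1}u^{-1}G_{2|w|u/\mathsf c}.$$
Use the first relation for $u\le2$ and the second for $u>2$, as in (B.1). The integral converges locally uniformly in $w$, and the whole expression is $\lesssim|w|^{\alpha/2}\mathsf c^{-d-2}(|w|/\mathsf c)^{(\beta-\alpha)/2}$. This is at most $|w|^{\beta/2}\mathsf c^{-d-3}$. ∎

*Proof of Lemma 3.4.* The second moment of $K_1$ gives $|k(r)-1|\lesssim r$. The decay $k(r)=O(r^{\alpha/2-1})$ can be read off the two formulas for $k$ below. Together, these bounds show that $\mathcal K$ is holomorphic on $-1<\operatorname{Re}z<1-\frac\alpha2$, with $\mathcal K(0)=1$. It remains to prove (3.1).

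*White noise.* By (B.4),
$$k(r)=c\int_0^\infty\frac{(1-\cos\omega)\,\omega^{-3/2}}{1+r/(2\omega)}\,d\omega .$$
Integrating first in $r$ yields
$$\mathcal K(z)=-c\,2^z\frac{\pi z}{\sin\pi z}\,\Gamma\big(z-\tfrac12\big)\cos\big(\tfrac\pi2(z-\tfrac12)\big).$$
By Stirling's formula, $|\mathcal K(z)|\asymp|z|^{\operatorname{Re}z}e^{-\pi|\operatorname{Im}z|}$ for large $z\in\mathbb S$.

*Riesz noise.* Passing to spatial Fourier transforms and integrating in time gives
$$\tau(r)^2k(r)=c\int\frac{2-e^{-r|\xi|^2}-e^{-r|\xi-\mathbf e|^2}}{|\xi|^2+|\xi-\mathbf e|^2}\,|\xi|^{\alpha-d}d\xi .$$
Substitute $\mathbf e-\xi$ for $\xi$ in the part containing $1-e^{-r|\xi-\mathbf e|^2}$. Then
$$k(r)=cr^{\alpha/2-1}\int(1-e^{-r|\xi|^2})\,\mathsf m(\xi)\,d\xi,\qquad\mathsf m(\xi)=\frac{|\xi|^{\alpha-d}+|\xi-\mathbf e|^{\alpha-d}}{|\xi|^2+|\xi-\mathbf e|^2}\in L^1.\tag{B.5}$$
For $0<\operatorname{Re}z<1-\frac\alpha2$, it follows that
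$$\mathcal K(z)=-cz\,\Gamma\big(z+\tfrac\alpha2-1\big)\mathcal M(z),\qquad\mathcal M(z)=\int|\xi|^{2-\alpha-2z}\mathsf m(\xi)\,d\xi .$$
By Stirling's formula, it suffices to show that the continuation of $\mathcal M$ satisfies $|\mathcal M(z)|\asymp|\operatorname{Im}z|^{-\alpha}$ for large $z\in\mathbb S$.

Let $\mathsf m_1$ be the part of $\mathsf m$ with numerator $|\xi-\mathbf e|^{\alpha-d}$, multiplied by a smooth cutoff that equals $1$ near $\mathbf e$ and has small support. Let $\mathsf m_2=\mathsf m-\mathsf m_1$, and split $\mathcal M=\mathcal M_1+\mathcal M_2$ accordingly.

In polar coordinates,
$$\mathcal M_2(z)=\int_{\mathbb R}e^{-2zt}\phi(t)\,dt,\qquad \phi(t)=e^{(2-\alpha+d)t}\int_{|\xi|=1}\mathsf m_2(e^t\xi)\,d\xi .$$
The function $\phi$ is smooth. As $t\to-\infty$, it and all its derivatives are $O(e^{2t})$. For large $t$, it is a smooth even function of $e^{-t}$, by the symmetry $\xi\mapsto-\xi$ of the sphere. Its derivatives of positive order are therefore $O(e^{-2t})$ as $t\to\infty$. Thus $2z\mathcal M_2(z)=\int e^{-2zt}\phi'(t)\,dt$ extends to $|\operatorname{Re}z|<1$, and on $\mathbb S$ it decays faster than every power of $|z|$.

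The function $\mathcal M_1$ is entire. Take $\mathbf e$ to be the first basis vector, and use the coordinates $y=(\log|\xi|,\xi_2,\dots,\xi_d)$ near $\mathbf e$. Their differential at $\mathbf e$ is the identity. Hence
$$\mathcal M_1(z)=\int e^{-2i(\operatorname{Im}z)y_1}\big[\chi_1(y)|y|^{\alpha-d}+\mathsf r(y)\big]\,dy,$$
where $\chi_1$ is a smooth cutoff equal to $1$ near $0$. The remainder $\mathsf r$ depends on $\operatorname{Re}z$ and has compact support. Its derivatives of order $j$ are $O(|y|^{\alpha-d+1-j})$, uniformly on $\mathbb S$.

Since $0<\alpha<d$, the Fourier transform of $|y|^{\alpha-d}$ is a positive multiple of $|\xi|^{-\alpha}$. The first term therefore contributes $(c+o(1))|\operatorname{Im}z|^{-\alpha}$ with $c>0$. By integration by parts, a smooth dyadic piece of $\mathsf r$ at $|y|\asymp2^{-j}$ contributes
$$\lesssim2^{-j(\alpha+1)}\min\{1,(2^{-j}|\operatorname{Im}z|)^{-3}\}.$$
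These bounds sum to $O(|\operatorname{Im}z|^{-\alpha-1})$, because $\alpha+1<3$. ∎

## Appendix C. Details for the proofs of Theorems 2.1 and 2.4(2)

Put $t_i=i\delta$ and $U_i(\Phi)=\iint g^\lambda_\delta(t_i-s,y)\Phi(s,y)\,W(ds,dy)$. The $i$th normalized increment is $U_i(\sigma)$.

Suppose that $\Phi$ is predictable, vanishes for $s>t_i-Q\delta$, and satisfies $\|\Phi(s,y)\|_{2p}\le A|y|^b$, where $Q\ge0$ and $0\le b<1+\frac\alpha2$. The Burkholder–Davis–Gundy and Minkowski inequalities, together with (B.1), give
$$\|U_i(\Phi)\|_{2p}\lesssim A\,\delta^{b/2}(1+Q)^{-(1+\alpha/2-b)/2}.\tag{C.1}$$

*Proof of Lemma 3.1.* Since $\sigma$ is bounded in $L^{2p}$, we may decrease $\gamma$ and assume $\beta/2<\gamma<\frac12$. Let $X_i=U_i(\bar\sigma)$ and $Z_i=U_i(1)$. By Taylor's formula and (C.1),
$$\mathbb E\big||U_i(\sigma)|^p-|X_i|^p-h(X_i)U_i(\rho)\big|\lesssim\delta^\beta.\tag{C.2}$$

*The terms $|X_i|^p$.* Divide the range of $t_i-s$ into $(0,\delta]$ and the windows $(2^{m-1}\delta,2^m\delta]$, $m\ge1$. On the window ending at $2^m\delta$, replace $\bar\sigma(s)$ by $\bar\sigma(t_i-2^m\delta)$. Take this factor out of the integral, and then replace it by $\bar\sigma(t_i)$. By (C.1) and Hölder's inequality,
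$$\|X_i-\bar\sigma(t_i)Z_i\|_p\lesssim\sum_{m\ge0}(2^m\delta)^\gamma2^{-m/2}\lesssim\delta^\gamma .$$

For $\sigma\equiv1$, the variogram of $Y(\cdot,0)$ is $c\int_0^te^{-\lambda u}u^{-\alpha/2}du$ [4, Lemma B.1]. Thus $\operatorname{Var}Z_i=1+O(\delta)$ and $|\operatorname{Cov}(Z_i,Z_j)|\lesssim(1+|i-j|)^{-1-\alpha/2}$. By the Hermite expansion, the same covariance bound holds for $\xi_i=|Z_i|^p-\mathbb E|Z_i|^p$. A sum of $l$ consecutive $\xi_i$ therefore has $L^2$-norm $\lesssim\sqrt l$.

The variables $v_i=|\bar\sigma(t_i)|^p$ satisfy $\|v_i-v_j\|_2\lesssim(|i-j|\delta)^\gamma$. As in the construction of the Young integral, write
$$v_i=v_0+\sum_{m\ge0}(v_{i(m)}-v_{i(m+1)}),\qquad i(m)=2^m[i/2^m].$$
For $i\le T/\delta$, the $m$th difference is constant on blocks of length $2^m$ and vanishes if $2^m>T/\delta$. Applying the Cauchy–Schwarz inequality on each block gives
$$\mathbb E\Big|\delta\sum_iv_i\xi_i\Big|\lesssim\delta^{1/2}+\sum_{m\ge0}2^{-m}(2^m\delta)^\gamma2^{m/2}\lesssim\delta^\gamma .$$
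A Riemann sum approximation now yields $\mathbb E|\delta\sum_i|X_i|^p-\mu_pI(\sigma)|\lesssim\delta^\gamma$.

*The terms $h(X_i)U_i(\rho)$.* For an integer $1\le Q\le1/\delta$, set $u_i=t_i-Q\delta$ and
$$Z_i'=U_i(\mathbf 1_{s>u_i}),\qquad U_i'=U_i\big(\rho(u_i,y)\mathbf 1_{s>u_i}\big),\qquad\xi_i'=h(\bar\sigma(u_i)Z_i')\,U_i'.$$
By (C.1),
$$\|X_i-\bar\sigma(u_i)Z_i'\|_{2p}\lesssim Q^{-\alpha/4}+(Q\delta)^\gamma,\qquad\|U_i(\rho)-U_i'\|_{2p}\lesssim\delta^{\beta/2}Q^{-\alpha/4}+(Q\delta)^\gamma .$$
Consequently, $\mathbb E|h(X_i)U_i(\rho)-\xi_i'|\lesssim\delta^{\beta/2}Q^{-\alpha/4}+(Q\delta)^\gamma$.

The variables $\xi_i'-\mathbb E[\xi_i'\,|\,\mathcal F_{u_i}]$ have $L^2$-norm $\lesssim\delta^{\beta/2}$ and are orthogonal when their indices differ by at least $Q$. Their sum, multiplied by $\delta$, is $O(\delta^{\beta/2}\sqrt{Q\delta})$ in $L^2$.

Given $\mathcal F_{u_i}$, the pair $(Z_i',U_i')$ is centered Gaussian. Regressing $U_i'$ on $Z_i'$ gives
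$$\mathbb E[\xi_i'\,|\,\mathcal F_{u_i}]=\mu_ph(\bar\sigma(u_i))(\operatorname{Var}Z_i')^{p/2-1}\int_0^{Q\delta}\big\langle\rho(u_i,\cdot)g_\delta^\lambda(u,\cdot),g_\delta^\lambda(u,\cdot)\big\rangle\,du .$$
Here $\operatorname{Var}Z_i'=1+O(\delta+Q^{-1})$. For $u\le Q\delta$, we have $|g_\delta^\lambda-g_\delta^0|\le\lambda Q\delta(G_u+G_{u-\delta})/\tau(\delta)$, so replacing $\lambda$ by $0$ costs $O(Q^2\delta)$ in $L^1$. Extending the integral to infinity then costs $O(\delta^{\beta/2}Q^{-\alpha/4})$ by (B.1).

We arrive at $\mu_ph(\bar\sigma(u_i))\Psi_{\rho(u_i,\cdot)}(\delta)$. As a function of $u_i$, this is $\gamma$-Hölder in $L^1$, uniformly in $\delta$. Replacing the Riemann sum by the integral over $[0,T]$ costs $O((Q\delta)^\gamma)$.

The total error is
$$\lesssim\delta^\beta+(Q\delta)^\gamma+Q^2\delta+\delta^{\beta/2}\big(Q^{-\alpha/4}+\sqrt{Q\delta}\big).$$
Since $\gamma>\beta/2$, the lemma follows by taking $Q$ of the order of a sufficiently small positive power of $1/\delta$. ∎

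*Proof of Lemma 3.3.* The function $[xB(x)(1+x)^{d+4}]^{-1}$ has residue $-2\tilde a_j$ at $x=Sw_j$, and it has no other poles in $\operatorname{Re}x\ge\frac12$. Let $f$ be holomorphic on this half-plane, with $|f(x)|=O(|x|^{d+3+\beta})$. Closing the contour to the right gives
$$2\sum_{j=1}^J\tilde a_jf(Sw_j)=\frac1{2\pi i}\int_{1/2-i\infty}^{1/2+i\infty}\frac{f(x)\,dx}{xB(x)(1+x)^{d+4}}.\tag{C.3}$$

Take $f=1$. By Lemma A.1, dominated convergence and Laplace inversion, the right side converges as $J\to\infty$ to
$$\frac1{(d+3)!}\int_0^2t^{d+3}e^{-t}\,dt>0 .$$
Thus $\sum_j\tilde a_j\asymp1$.

Next take $f(x)=\Psi_\varphi((x/S)^{1/\theta})$ with $\varphi(y)=|y|^\beta\operatorname{sgn}\sum_ja_jK_j(y)$. By Lemma 3.2, $|f(x)|\lesssim L^{-\beta/2}|x|^{d+3+\beta}$ on $\operatorname{Re}x\ge\frac12$. Since $\beta<1$, (C.3) and Lemma A.1 give the required integral bound.

Finally,
$$\prod_{k\le J,\ k\ne j}\frac{k+j}{|k-j|}=\frac12\binom{J+j}{j}\binom Jj\le8^J,\qquad\frac{\sqrt k+\sqrt j}{|\sqrt k-\sqrt j|}\le2\,\frac{k+j}{|k-j|}.$$
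Hence $\sum_j|a_j|\lesssim J16^J\lesssim e^{3J}$. ∎

*Proof of Theorem 2.4(2).* Let $\bar V(\delta)=\mu_p^{-1}\delta\sum_i|X_i|^p$ be the power variation for the spatially constant field $\bar\sigma$. This field is $\gamma$-Hölder in $L^{2p}$ with $\gamma>\frac12$ and has bounded moments of an order above $2p$. It therefore satisfies Assumption B3 of [4]. By [4, Corollary 2.10(2)], the asserted limit holds for $\bar V(\Delta_n)$; the normalization used there differs from ours by a factor $1+O(\Delta_n)$. It remains to show that $\mathbb E|V(\delta)-\bar V(\delta)|=o(\sqrt\delta)$.

By (2.2) and Assumption A, $\Xi$ is bounded and uniformly continuous in $L^{2p}$. Also, for every $\epsilon>0$,
$$\|\rho(t,y)-\Xi(t)\cdot y\|_{2p}\le\epsilon|y|+C_\epsilon|y|^{1+\alpha/4}.$$
Thus (C.1) gives $\|U_i(\rho)-U_i(\Xi\cdot y)\|_{2p}=o(\sqrt\delta)$, uniformly in $i$. The Taylor remainder (C.2) is now $O(\delta)$.

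Repeat the second part of the proof of Lemma 3.1 with $Q$ fixed and $\Xi(s)\cdot y$ in place of $\rho$. By (C.1) with $b=1$, passing to $\xi_i'$ costs $\lesssim\sqrt\delta\,(Q^{-\alpha/4}+o(1))$. Centering costs $O(\sqrt Q\,\delta)$. The conditional expectations vanish, because $g_\delta^\lambda$ and $F$ are even in space. Letting $\delta\to0$ and then $Q\to\infty$ finishes the proof. ∎

## Appendix D. Details for the proofs of Theorems 2.2 and 2.4(1)

*Proof of Lemma 3.5.* By Lemma 3.4, $\mathcal K$ has finitely many zeros in $\mathbb S$, and they are symmetric under conjugation. Let $P$ be the real polynomial with exactly these zeros, counted with multiplicity, and with $P(0)=1$. Write $D$ for its degree. For a large integer $m\ge D+4$, independent of $J$, put
$$u(x)=B(x)^{D+1}\,e^{-x}\,\frac{1+(2D+3+m)x}{(1+x)^m}.$$
Then $u(0)=1$ and $u'(0)=0$. By Lemma A.1 and Cauchy's estimates, every derivative of $u$ is $\lesssim e^{-\operatorname{Re}x}(1+|x|)^{1-m}$ on $\operatorname{Re}x\ge0$, uniformly in $J$. On that half-plane, therefore,
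$$|(x\partial_x)^ju(x)|\lesssim e^{-\operatorname{Re}x}\min\{|x|^2,|x|^{-2}\},\qquad1\le j\le m-3 .$$

The function
$$\mathcal U(z)=-\int_0^\infty u'(x)x^{z/\theta}\,dx$$
is holomorphic near $\mathbb S$, where $-\frac32\le\operatorname{Re}z/\theta\le\frac12$, and $\mathcal U(0)=1$. Integrate by parts $m-4$ times with respect to $x\partial_x$. Then rotate the path to $\arg x=\pm\pi/2$, according to the sign of $\operatorname{Im}z$. This yields
$$|\mathcal U(z)|\lesssim(1+|z|)^{4-m}e^{-\pi|\operatorname{Im}z|/(2\theta)},\qquad z\in\mathbb S .$$
The exponential factor matches that in (3.1). For large $m$, the function $H=P\,\mathcal U/\mathcal K$ is thus holomorphic near $\mathbb S$ and $\lesssim(1+|z|)^{-2}$ on $\mathbb S$, uniformly in $J$.

Define
$$\nu_0(dv)=\Big(\frac1{2\pi i}\int_{-i\infty}^{i\infty}H(z)v^z\,dz\Big)\frac{dv}v .$$
The function in parentheses is real. Shifting the line to the two edges of $\mathbb S$ shows that it is $\lesssim\min\{v^{c_0},v^{-3/4}\}$. Hence $\int(1+\sqrt v)\,|\nu_0|(dv)\lesssim1$. By Mellin inversion, $\int v^{-z}\nu_0(dv)=H(z)$ in the interior of $\mathbb S$. In particular, $\nu_0$ has total mass $H(0)=1$.

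For $0<\operatorname{Re}z<c_0$, the Mellin transform of $r\mapsto\int k(rv)\,\nu_0(dv)$ is $\mathcal K(z)H(z)/z=P(z)\mathcal U(z)/z$. The Mellin transform of $r\mapsto u(r^\theta)$ is $\mathcal U(z)/z$. By uniqueness,
$$\int k(rv)\,\nu_0(dv)=P(-r\partial_r)\big[u(r^\theta)\big].$$
The right side is $\lesssim e^{-r^\theta}$. It vanishes when $r^\theta=Sw_j$ with $j\le J$, since $u$ has a zero of order $D+1$ at $Sw_j$. The image $\nu$ of $\nu_0$ under $v\mapsto Lv$ has all the required properties. ∎

*Proof of Lemma 3.6.* Put $\zeta=\lambda+i\omega$ and $R^k=R_\zeta(\cdot-x_k)$, and note that $|\zeta|\asymp1+|\omega|$. For a bounded, deterministic, time-independent $\sigma$, the process $(Y(t,x_k))_{k\le N}$ is stationary Gaussian. Its spectral density matrix is $f^\sigma_{kl}=\langle\sigma R^k,\sigma R^l\rangle$.

*Nondegeneracy.* For $b\in\mathbb C^N$,
$$\Big\|\sum_kb_kR^k\Big\|_F^2=c\int\Big|\sum_kb_ke^{-i\xi\cdot x_k}\Big|^2\frac{|\xi|^{\alpha-d}}{|\zeta+|\xi|^2|^2}\,d\xi\gtrsim f_0(\omega)|b|^2 .$$
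Indeed, this form is positive definite and continuous in $\omega$. After the substitution $\xi\mapsto\sqrt{|\omega|}\,\xi$, its diagonal entries are seen to be $\asymp f_0$, and its other entries are $o(f_0)$ as $|\omega|\to\infty$ by the Riemann–Lebesgue lemma. By (B.2), $\|(\sigma-1)R^k\|_F\lesssim\sup|\sigma-1|\sqrt{f_0}$. Hence there are $c>0$ and $\varepsilon_0\in(0,\frac14]$ such that
$$f^\sigma\ge cf_0\,\mathrm{Id}\qquad\text{whenever }|\sigma-1|\le2\varepsilon_0.\tag{D.1}$$
Lemma A.2 thus applies to $\sigma_\pm$ for large $n$. The terms quadratic in $\varphi$ cancel in the difference:
$$f^{\sigma_+}_{kl}-f^{\sigma_-}_{kl}=2A_n(g_{kl}+\overline{g_{lk}}),\qquad g_{kl}=\langle\chi\varphi R^k,\sigma_0R^l\rangle .$$

*Entries other than $(1,1)$.* By (B.2) with $b=4$, the part of $|R^k|$ at distance at least $\varepsilon/2$ from $x_k$ has $F$-norm $O(|\zeta|^{-2}\sqrt{f_0})$. We call this the tail bound.

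If $k\ne1$, it gives $g_{kl}=O(|\zeta|^{-2}f_0)$, so $\|g_{kl}\|_*=O(1)$ by (A.1).

If $k=1$ and $l\ne1$, it allows us to restrict $R^l$ to the ball of radius $\varepsilon/2$ around $x_l$. Between this ball and the support of $\chi$, the kernel $F$ is bounded, and it vanishes for white noise. Since $\int|R_\zeta|\lesssim|\zeta|^{-1}$, we get $g_{1l}=O(|\zeta|^{-2})=O(|\zeta|^{-\alpha/2}f_0)$. Hence $\|g_{1l}\|_*=O(D_n)$ by (A.1).

*The entry $(1,1)$.* Use the tail bound to replace $\chi$ by $1$ and $\sigma_0$ by $\sigma_0(0)$. Then use the derivative bound in (B.2) to replace $\zeta$ by $i\omega$. For $|\omega|\ge1$, this gives
$$\operatorname{Re}g_{11}=\sigma_0(0)\,q_\varphi+O(|\zeta|^{-1}f_0).\tag{D.2}$$

By (B.3) and (3.2),
$$\Gamma_\varphi(t):=-\tfrac12\tau(|t|)^2\psi(|t|/\Delta)=\frac1{2\pi}\int(\cos\omega t-1)\,q_\varphi(\omega)\,d\omega .$$
The function $\Gamma_\varphi$ is continuous and vanishes at $0$. The decay of $\psi$ gives $\int|\Gamma_\varphi|=O(1)$. Test the identity against Schwartz functions whose Fourier transforms vanish near $0$. Since $q_\varphi$ is even, it follows that $q_\varphi$ is the Fourier transform of $\Gamma_\varphi$ on $\mathbb R\setminus\{0\}$.

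Thus $q_\varphi=O(1)$, and (D.2) holds for $0<|\omega|<1$ as well. Moreover $q_\varphi\in L^1$ and $\check q_\varphi=\Gamma_\varphi$. By (A.2),
$$\|q_\varphi\|_*\lesssim\Delta^{-1/2}\sum_{j\ge1}j|\psi(j)|,$$
with a constant independent of $\sigma_0$, $\chi$ and $\nu$. The remainder in (D.2) has bounded seminorm by (A.1). Lemma A.2 completes the proof. ∎

*Proof of Theorem 2.2(2).* By part (1), only Riesz noise needs to be considered. Fix $m\ge3+1/\epsilon$. Near $0$, the function $\mathsf m$ in (B.5) is $|\xi|^{\alpha-d}$ times a smooth function, plus a smooth function. Taylor expansion shows that, as $r\to\infty$, $k(r)$ is a finite linear combination of negative powers of $r$, plus $O(r^{-m})$.

Distinct powers are linearly independent on $[1,2]$. So there is a finitely supported signed measure $\nu_0$ on $[1,2]$, of total mass one, that annihilates these powers and also $v^{-1}$. Let $\nu$ be its image under $v\mapsto\Delta^{-\epsilon}v$. Then
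$$|\psi(r)|\lesssim(1+\Delta^{-\epsilon}r)^{-m},\qquad\sum_{j\ge1}j|\psi(j)|\lesssim\Delta .$$

Take $\sigma_0\equiv1$. We claim that the bound $\|g_{1l}\|_*=O(D_n)$, $l\ne1$, in the preceding proof improves to $O(1)$. The kernel $F$ is Lipschitz away from the origin. Hence (B.2) and the tail bound give
$$g_{1l}=F(x_l)\,\bar\zeta^{-1}\int\varphi R_\zeta\,dy+O(|\zeta|^{-5/2}).$$
Because $\int v^{-1}\nu(dv)=0$,
$$\int\varphi R_\zeta\,dy=\int\frac{\nu(dv)}{\zeta+v/\Delta}=-\zeta\,\tilde q(\omega),\qquad\tilde q(\omega)=\int\frac{\Delta}{v}\,\frac{\nu(dv)}{\zeta+v/\Delta}.$$
In particular, $\tilde q=O(|\zeta|^{-2})$. Since $-\zeta/\bar\zeta=1+O(|\zeta|^{-1})$, we obtain $g_{1l}=F(x_l)\tilde q+O(|\zeta|^{-5/2})$. The remainder has bounded seminorm by (A.1).

The inverse Fourier transform of $\tilde q$ is
$$\mathbf 1_{t>0}\int\frac\Delta v\,e^{-(\lambda+v/\Delta)t}\,\nu(dv).$$
It is continuous and vanishes for $t\le0$. At $t=j\Delta$ with $j\ge1$, it is $O(\Delta e^{-j\Delta^{-\epsilon}})$. By (A.2), $\|\tilde q\|_*\to0$, which proves the claim.

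Consequently $d_{TV}(P_+^n,P_-^n)=O(A_n)$. The bounds (3.3) hold, possibly with other constants, with $\Delta^{-\epsilon}$ in place of $L$. Take $A_n$ to be a small multiple of $\Delta^{(1+\epsilon)\beta/2}$. Then $\sigma_\pm\in\mathcal D(\beta,M)$ for large $n$, and $\Delta^{\beta/2+\epsilon}=o(A_n)$. The two-point argument of Step 4 gives the assertion. ∎
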